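# PivotCache: The memory cost of rapid retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaGrad caches information during training in order to save gradient evaluations when samples are later deleted. We determine how much any cache can save when gradients have finite relative precision. Consider a strongly convex model with $p$ parameters and condition number $\kappa$. Halving the gradient of the new objective with $q$ evaluations takes a cache of
$$\Theta\left(p^2\log\kappa/\log^2 q\right)\text{ bits}.$$
This holds in high dimension, for $q\le\kappa^{c/\log\log\kappa}$, when gradients are accurate to a small constant times $\log\kappa/\log q$ bits. The lower bound covers all randomized methods, with unlimited working memory, and holds for quadratic losses. The upper bound comes from an algorithm that stores only the pivots of a block elimination. In particular, with one bit per Hessian entry, the optimal number of evaluations is $\exp(\Theta(\sqrt{\log\kappa}))$.

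## 1 Introduction

Deleting a few training samples moves a strongly convex model only slightly, but finding the new model can still take many passes over the data. Wu, Dobriban and Davidson (2020) reduce this cost with DeltaGrad. Their method stores the training path and uses it to replace most gradient evaluations by quasi-Newton estimates. They state an error of $o(r/n)$ after deleting $r$ of $n$ samples, and they save a constant factor in gradient evaluations.

A different cache could save more. Without a cache, retraining takes on the order of $\sqrt\kappa$ evaluations. With the inverse Hessian, which occupies $O(p^2\log\kappa)$ bits, one evaluation is enough to halve the gradient. We ask what is possible between these extremes, for methods whose guarantees survive small relative errors in the gradients.

We show that evaluations are a very weak substitute for storage: the necessary cache shrinks only as $1/\log^2q$. A method with polylogarithmically many evaluations must store nearly as many bits as the inverse Hessian. On the other hand, $o(1)$ bits per Hessian entry already reduce $\sqrt\kappa$ evaluations to $\kappa^{o(1)}$.

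### 1.1 Related work

Existing deletion methods include Newton-type updates (Guo et al., 2020; Suriyakumar and Wilson, 2022) and warm-started gradient descent (Neel et al., 2021). Radić et al. (2026) prove memorization lower bounds for unlearning without access to the retained data. Our methods may query all of the data.

For positive definite systems without preprocessing, the $\sqrt\kappa$ lower bound goes back to Nemirovski and Yudin (1983). Randomized versions are due to Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026). These results do not allow a cache. The standard way to handle one, as in Yao (1990), is to charge many requests to the same stored string. Since $p$ exact gradients reveal a quadratic, that argument can charge only about $p/q$ requests, and so loses a factor of $q$. Our bound loses only $\log^2q$. It uses the classical relative-error oracle (Polyak, 1987).

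The closest techniques come from nonsmooth optimization with bounded working memory (Marsden et al., 2022; Menart et al., 2026). From Marsden et al. we take the idea of charging memory for approximate null vectors of a random matrix. From Blanchard (2024) and Yu and Blanchard (2026) we take the use of nested phases to make the cost exponential in the number of layers. Those two papers use separation oracles and restrict the memory between queries. Here the losses are quadratic and working memory is unlimited. Our main new tool is an anti-concentration inequality that treats all layers at once, which is what makes the bound tight.

Our algorithm recurses over blocks of variables, as do multilevel preconditioners (Axelsson and Vassilevski, 1989) and the recursive cutting planes of Blanchard et al. (2023). It also uses iterative refinement, random multipliers for block elimination (Pan et al., 2015), and the derandomization argument of Newman (1991).

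**Contributions.**

1. **Algorithm.** PivotCache trades storage for gradient evaluations on smooth, strongly convex losses with Lipschitz Hessians (Theorem 1).
2. **Lower bound.** In the range described above, every method needs $\Omega(p^2\log\kappa/\log^2q)$ bits, whatever it stores (Theorem 2).
3. **Optimality.** The bounds match up to constants at the precision stated in the abstract. At coarser precision, down to $O(\log\log\kappa)$ bits, they match up to $O((\log\log\kappa)^2)$ (Corollary 3).

## 2 Algorithm

### 2.1 Setup

Let $F=\frac1n\sum_{i=1}^nF_i$ be the training objective on $\mathbb R^p$, with minimizer $w^*$. A request removes at most $r$ samples. The average of the remaining losses is $F^U$, with minimizer $w^U$. Norms are Euclidean or spectral unless marked otherwise.

**Assumption 1 (Strong convexity and smoothness).** Each $F_i$ is $C^2$, with $\mu I\preceq\nabla^2F_i\preceq LI$. We write $\kappa=L/\mu$.

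**Assumption 2 (Bounded gradients and Lipschitz Hessian).** We have $\|\nabla F_i(w^*)\|\le c_2$ for all $i$, and $\nabla^2F$ is $c_0$-Lipschitz.

**Assumption 3 (Few samples removed).** We have $r/n\le\frac1{40}(\kappa+c_0c_2/\mu^2)^{-1}$.

These correspond to the first four assumptions of Wu et al. We do not use their strong independence assumption.

A *query* specifies a point $w$ and any nonempty batch of samples, deleted or not. Let $g$ be the average gradient of the batch at $w$. An oracle of *precision* $\nu$ returns any $\tilde g$ with $\|\tilde g-g\|\le\nu\|g\|$.

**Definition.** An *$(S,q)$-scheme* consists of a map from datasets to caches in $\{0,1\}^S$ and a randomized retraining algorithm, both measurable. The algorithm receives the cache, $w^*$ and the request, and makes at most $q$ queries. For every dataset, request and oracle of precision $\nu$, its output $\hat w$ must satisfy
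$$\|\nabla F^U(\hat w)\|\le\tfrac12\|\nabla F^U(w^*)\|\tag{1}$$
with probability at least $2/3$. Computation and working memory are free.

Throughout, $c$ and $C$ denote positive absolute constants, and
$$\ell=\ln\kappa,\qquad B=\ln(1/\nu).$$

### 2.2 Proposed PivotCache algorithm

Let $H=\nabla^2F(w^*)$. Since $\nabla F(w^*)=0$, we can approximate $Hv$ by querying $F$ at $w^*+tv$ and dividing by $t$. If $c_0t\|v\|\le\nu\mu$, the result $\mathrm{HVP}(v)$ satisfies
$$\|\mathrm{HVP}(v)-Hv\|\le2\nu\|Hv\|.\tag{2}$$

Split the coordinates into consecutive blocks $1,\dots,m$. Let $V_j$ be the span of the first $j$ blocks, and let $\Pi_j$ be the projector onto it. Define the Schur complements
$$H_j=H-H\Pi_j(\Pi_jH\Pi_j)^+\Pi_jH,\qquad H_0=H.$$
The *pivot* $D_j$ is the $j$-th diagonal block of $H_{j-1}$. A block Cholesky factorization consists of these pivots and a triangular factor. We discard the triangular factor and recover its action by queries.

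Fix an integer $1\le J\le\ell/B$. Lemma 1 in the Appendix provides a rotation, chosen from a fixed list of $p^3+1$, and $m\le2J$ blocks of size at most $p/J$. It also provides scales $L\ge\gamma_0\ge\dots\ge\gamma_m=\mu$, each of the form $2^i\mu$. In the rotated coordinates, the spectrum of $D_j$ lies in $[\gamma_j/P,\,P\gamma_{j-1}]$, where $P=O(\ell^6)$ does not depend on the data.

The cache holds the index of the rotation, the block sizes, the scales, and matrices $W_j$ with $\|I-D_jW_j\|\le\nu$. For $1\le i<m$, let $N_i$ be the least integer with
$$\nu^{N_i/2}\le\frac{\nu\gamma_{i+1}}{P\gamma_{i-1}}.\tag{3}$$

> **Algorithm 1 (PivotCache).** Starting from $w=w^*$, query $\tilde g\approx\nabla F^U(w)$ and output $w-\mathrm{Solve}_m(\tilde g)$.
>
> Here $\mathrm{Solve}_0=0$. For $j\geq1$ and $b\in V_j$, $\mathrm{Solve}_j(b)$ is computed as follows.
>
> 1. Set $u=\mathrm{Solve}_{j-1}(\Pi_{j-1}b)$.
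> 2. Let $s$ be block $j$ of $b-\mathrm{HVP}(u)$. Set $z=W_js$, supported on block $j$.
> 3. Set $x=z$. For $i=1,\dots,j-1$, repeat $N_i$ times: $x\leftarrow x-\mathrm{Solve}_i(\Pi_i\mathrm{HVP}(x))$.
> 4. Return $u+x$.

### 2.3 Results

**Theorem 1 (Upper bound).** Let $\kappa\ge C$, $\nu\le\ell^{-C}$, $p\ge\ell^C$ and $1\le J\le\ell/B$. Under Assumptions 1–3, PivotCache is a deterministic $(S,q)$-scheme with
$$S\le\frac{Cp^2\ell}{J^2},\qquad q\le2\left(\frac{15\ell}{JB}\right)^{2J}.$$
Each repetition of the update, with the same cache, halves $\|\nabla F^U\|$ again.

Correctness is proved in Appendix A.2.

### 2.4 Complexity analysis

*Storage.* The hypotheses give $P\le1/\nu$. We have $\|D_j^{-1}\|\le P/\gamma_j$, and it suffices to approximate $D_j^{-1}$ to within $\nu/(P\gamma_{j-1})$. We take $W_j$ from a spectral-norm net (fact (N) in Appendix A.1). The total number of bits for these matrices is at most
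$$\sum_{j=1}^m\left\lceil\frac{p^2}{J^2}\log_2\frac{3P^2\gamma_{j-1}}{\nu\gamma_j}\right\rceil\le\frac{Cp^2}{J^2}(\ell+JB)\le\frac{2Cp^2\ell}{J^2}.$$
The rest of the cache takes $O(J\log p)$ bits, which is of lower order.

*Queries.* If $\mathrm{Solve}_j$ makes $q_j$ queries, then $q_0=0$ and
$$q_j=q_{j-1}+1+\sum_{1\le i<j}N_i(q_i+1).$$
Put $A_j=1+\sum_{1\le i\le j}N_i(q_i+1)$. Then $q_j+1\le2A_{j-1}$, so $A_j\le(1+2N_j)A_{j-1}$. By (3), $N_i\le5+2\ln(\gamma_{i-1}/\gamma_{i+1})/B$, and hence $\sum_iN_i\le10J+4\ell/B$. The AM–GM inequality gives
$$q=q_m+1\le2\prod_{i<m}(1+2N_i)\le2\left(11+\frac{4\ell}{JB}\right)^{2J}\le2\left(\frac{15\ell}{JB}\right)^{2J}.$$

## 3 Lower bound for arbitrary caches

**Theorem 2 (Lower bound).** Let $\kappa\ge C$, $\nu\le1/\ell$, $q\ge2$ and $B\ln q\le c\ell$. Let $n\ge p\ge q^C$. Every $(S,q)$-scheme at precision $\nu$ has
$$S\ge c\,\frac{p^2\ln\kappa}{\ln^2q}.$$
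This holds even if the scheme only has to handle quadratic losses and single deletions.

A scheme that tolerates a given error also tolerates smaller errors. The theorem therefore extends to $\nu>1/\ell$, with $\ln\ell$ in place of $B$.

The hard Hessian has $J\asymp\log q$ widely separated scales. Errors from the large scales hide the small ones, except in directions that nearly annihilate the large-scale rows. We place batches of requests at the leaves of a binary tree. If the cache is small, few such directions can be found, and each scale stays hidden for about twice as many requests as the previous one. At the root, the scheme has then solved more independent requests than its queries allow. The proof is in Appendix A.3.

**Corollary 3 (Optimal cache size).** Let $\kappa\ge C$, $\nu\le\ell^{-C}$, $q\ge2$ and $n\ge p\ge(q\ell)^C$. Suppose that $\chi:=\ell/(B\ln q)\ge C$. Under Assumptions 1–3, the smallest cache size $S^*$ of a $q$-query scheme satisfies
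$$c\,\frac{p^2\ell}{\ln^2q}\le S^*\le C\,\frac{p^2\ell}{\ln^2q}\,\ln^2\chi .$$
In particular, $S^*=\Theta(p^2\ell/\ln^2q)$ when $\chi$ is a fixed large constant.

*Proof.* The lower bound is Theorem 2. For the upper bound, let $J=\lfloor c'\ln q/\ln\chi\rfloor$ for a small absolute constant $c'$.

If $J\ge1$, Theorem 1 gives the stated cache size with at most $2(30\chi\ln\chi/c')^{2J}\le q$ queries.

If $J=0$, the claimed bound permits $O(p^2\ell)$ bits. We store a single matrix $W$ with $\|I-HW\|\le1/8$ and use it in place of $\mathrm{Solve}_m$. The proof of Theorem 1 then gives (1) with one query. ∎

## 4 Applications

In this section the dimension is sufficiently large.

### 4.1 Retraining to error $o(r/n)$

On our hard instances, $\|\nabla F^U(w^*)\|=\Theta(1/n)$. Any method that guarantees $\|\hat w-w^U\|=o(r/n)$ uniformly over datasets therefore satisfies (1) on them for large $n$. So Theorem 2 limits every improvement of DeltaGrad that keeps this guarantee at precision $\nu$. Conversely, $k$ rounds of PivotCache give error at most $2^{1-k}c_2r/(\mu n)$.

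### 4.2 Very fast retraining

Fix any $\nu>0$ and let $q=(\log\kappa)^{O(1)}$. Theorem 2 forces
$$S=\Omega\left(p^2\log\kappa/(\log\log\kappa)^2\right).$$
Storing the inverse Hessian is thus optimal up to a factor of $O((\log\log\kappa)^2)$.

### 4.3 One bit per Hessian entry, or less

Let $\nu=e^{-\sqrt\ell}$ and $S=p^2$. Theorem 2 gives $q\ge e^{c\sqrt\ell}$. Theorem 1, with $J=\lceil C\sqrt\ell\rceil$ and the coarser precision $e^{-\ell/J}$, gives $q\le e^{C'\sqrt\ell}$.

Taking $J=\lceil\ell^{2/3}\rceil$ instead gives $o(p^2)$ bits and $\kappa^{o(1)}$ queries as $\kappa\to\infty$. These upper bounds also hold with exact gradients.

## 5 Conclusion

With inexact gradients, the cache needed for retraining decreases only as the inverse square of $\log q$, and storing block pivots achieves this rate. The results count bits and queries, and we make no claim about running time.

The lower bound uses worst-case relative errors, although they are of a simple kind: during each request, every gradient is multiplied by one fixed matrix close to the identity. We do not prove the bound for exact gradients. That case remains open, as do the factor $\ln^2\chi$ and the range $q>\kappa^{c/\log\log\kappa}$.

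## Appendix A Mathematical details

### A.1 Classical results

**(G1)** Let $\Omega$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. Each of the events $\|\Omega\|>\sqrt a+\sqrt b+x$ and $s_{\min}(\Omega)<\sqrt a-\sqrt b-x$ has probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(G2)** If $g$ is Gaussian with any mean and covariance $\sigma^2I$, and $A\succeq0$, then $\mathbb E\,e^{-g^\top Ag/(2\sigma^2)}\le\det(I+A)^{-1/2}$.

**(G3)** Let $X$ have independent $N(0,\sigma^2)$ entries. Let $u_1,u_2,\dots$ be orthonormal, with $u_t$ a function of $Xu_1,\dots,Xu_{t-1}$. Then $Xu_t$ is $N(0,\sigma^2I)$ given the past.

**(N)** For $\epsilon\le1$, any subset of the unit ball of an $N$-dimensional normed space has an $\epsilon$-net of size at most $(3/\epsilon)^N$.

**(D)** For $X,Y\succeq0$, we have $\det(I+X+Y)\le\det(I+X)\det(I+Y)$.

### A.2 Results for PivotCache

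#### A.2.1 Proof preliminaries

Set $\delta=\lfloor p/(8J\ell)\rfloor$, $P_0=24p/\delta$ and $P=8P_0^3$. Since $J\le\ell$, we have $P=O(\ell^6)$.

**Lemma 1 (Choice of blocks).** There is a fixed list of $p^3+1$ orthogonal matrices with the following property. Every $H$ with $\mu I\preceq H\preceq LI$, after conjugation by one of them, admits blocks and scales as in Section 2.2 such that, for all $j$:

- (a) $x^\top Hx\ge\gamma_j\|x\|^2/P$ for $x\in V_j$;
- (b) $\|H_j\|\le P\gamma_j$;
- (c) $\|Hx\|\le P\|\Pi_jHx\|$ for $x\in V_j$.

Since $z^\top H_jz=\min_{v\in V_j}(z+v)^\top H(z+v)$, parts (a) and (b) give the bounds on the spectrum of $D_j$.

*Proof.* Call $t$ a grid point if it is a multiple of $\delta$ in $[2\delta,p-\delta]$. The *corners* of an orthogonal matrix are its top-left $t\times(t-\delta)$ and $t\times(t+\delta)$ submatrices, over all grid points $t$.

*The list.* The first $b$ columns of a Haar matrix are distributed as $\Omega(\Omega^\top\Omega)^{-1/2}$, with $\Omega$ a $p\times b$ Gaussian matrix. Also $\sqrt{b+\delta}-\sqrt b\ge\delta/(2\sqrt p)$. By (G1), the top $b+\delta$ rows of these columns have smallest singular value at least $\delta/(12p)$, except with probability $e^{-\delta^2/(32p)}+e^{-p/2}$. Transposition handles the wide corners. As $p\ge\ell^C$, all corners have $s_{\min}\ge2/P_0$ with probability at least $1/2$.

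Take a $(1/P_0)$-net of the orthogonal group, of size at most $2^{p^3}$, and draw $p^3+1$ independent Haar matrices $O_i$. A union bound over the net gives a list such that, for every orthogonal $U$, all corners of some $O_iU$ have $s_{\min}\ge1/P_0$. We apply this to the eigenvector matrix of $H$, with eigenvalues $\eta_1\ge\dots\ge\eta_p$.

*The blocks.* Call a grid point *flat* if $\eta_{t-\delta}\le2\eta_{t+\delta}$. The numbers $\log_2(\eta_{t-\delta}/\eta_{t+\delta})$ sum to at most $3\ell$, so at most $3\ell$ grid points are not flat. The flat points, together with $0$ and $p$, therefore have gaps of at most $(3\ell+4)\delta\le p/(2J)$. A greedy choice among them gives endpoints $0=t_0<\dots<t_m=p$ with $m\le2J$ and $t_j-t_{j-1}\le p/J$.

Let $\gamma_0,\gamma_1,\dots,\gamma_m$ be $L,\eta_{t_1+\delta},\dots,\eta_{t_{m-1}+\delta},\mu$, each rounded down to the form $2^i\mu$.

*The inequalities.* They are immediate for $j=0$ and $j=m$. Otherwise, write $t=t_j$ and $\eta=\eta_{t+\delta}\in[\gamma_j,2\gamma_j)$. The wide corner gives $x^\top Hx\ge\eta\|x\|^2/P_0^2$ on $V_j$. This proves (a), and also gives $\eta\|x\|\le P_0^2\|\Pi_jHx\|$.

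Let $e$ be a unit vector. The tall corner provides $v\in V_j$, with $\|v\|\le P_0$, such that $e+v$ is orthogonal to the top $t-\delta$ eigenvectors. By flatness, $\|H(e+v)\|\le2\eta\|e+v\|\le4\eta P_0$. Hence $e^\top H_je\le8\eta P_0^2$, which proves (b). Finally, for $x\in V_j$,
$$\langle e,Hx\rangle=\langle H(e+v),x\rangle-\langle v,\Pi_jHx\rangle\le5P_0^3\|\Pi_jHx\|.$$
This proves (c). ∎

#### A.2.2 Main recursion

Put $\varepsilon_j=43jP^3\nu$. Since $\nu\le\ell^{-C}$, we have $\varepsilon_m+4P\nu\le\sqrt\nu\le1/8$.

**Lemma 2 (Errors accumulate additively).** For $b\in V_j$, the vector $\mathrm{Solve}_j(b)$ lies in $V_j$, and
$$\|\Pi_jH\,\mathrm{Solve}_j(b)-b\|\le\varepsilon_j\|b\|.$$

*Proof.* We use induction on $j$. Membership in $V_j$ is clear. The induction hypothesis and (c) give $\|Hu\|\le2P\|b\|$. Therefore
$$\|s\|\le4P\|b\|,\qquad\|D_jz\|\le5P\|b\|,\qquad\gamma_j\|z\|\le5P^2\|b\|.\tag{4}$$

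Consider stage $i$ of step 3, during which $x\in z+V_i$. Let $z_i$ be the point of $z+V_i$ with $\Pi_iHz_i=0$, so that $Hz_i=H_iz$. Write $a=\|\Pi_iHx\|$. Applying (c) to $x-z_i$ gives
$$\|Hx-H_iz\|\le Pa.\tag{5}$$
By (2), (5) and the induction hypothesis, one repetition replaces $a$ by at most
$$\varepsilon_ia+4\nu\|Hx\|\le\sqrt\nu\,a+4\nu\|H_iz\|.$$

We claim that $\|Hx\|\le2P\gamma_{i-1}\|z\|$ at the start of stage $i$. This holds for $i=1$. If it holds for $i$, then (3) shows that the stage ends with
$$a\le2\nu\gamma_{i+1}\|z\|+5\nu\|H_iz\|.\tag{6}$$
By (b) and (5), we then have $\|Hx\|\le(1+7\nu P)P\gamma_i\|z\|$. This proves the claim for $i+1$.

For the last stage, (c) gives $\|H_{j-1}z\|=\|Hz_{j-1}\|\le P\|D_jz\|\le5P^2\|b\|$. Combining this with (4)–(6), the final $x$ satisfies
$$\|Hx-H_{j-1}z\|\le35\nu P^3\|b\|.$$
When $j=1$ there are no stages, and the left side is zero.

The residual $\Pi_jH(u+x)-b$ is the sum of four terms:
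$$\Pi_{j-1}(Hu-b),\quad(\Pi_j-\Pi_{j-1})(Hu-\mathrm{HVP}(u)),\quad D_jz-s,\quad\Pi_j(Hx-H_{j-1}z).$$
Its norm is at most $(\varepsilon_{j-1}+4\nu P+4\nu P+35\nu P^3)\|b\|\le\varepsilon_j\|b\|$. ∎

#### A.2.3 Proof of Theorem 1

The bounds on $S$ and $q$ were proved in Section 2.4. Let $g_0=\nabla F^U(w^*)$, so that $\|g_0\|\le2c_2r/n$. Consider an update from any $w$ whose gradient $g=\nabla F^U(w)$ has $\|g\|\le\|g_0\|$.

By Lemma 2, $x=\mathrm{Solve}_m(\tilde g)$ satisfies $\|Hx-\tilde g\|\le\|\tilde g\|/8$. Hence $\|Hx-g\|\le\|g\|/4$ and $\|x\|\le5\|g\|/(4\mu)$. By strong convexity, the segment from $w$ to $w-x$ lies within $4\|g_0\|/\mu$ of $w^*$. On this segment, Assumption 3 gives
$$\|\nabla^2F^U-H\|\le\frac rn\left(L+\frac{8c_0c_2}\mu\right)\le\frac\mu5.$$
Thus $\|\nabla F^U(w-x)\|\le\|g-Hx\|+\mu\|x\|/5\le\|g\|/2$. ∎

### A.3 Results for arbitrary caches

The notation in this section is independent of that in Section A.2.

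#### A.3.1 The hard instance

Fix an $(S,q)$-scheme. Set
$$J=2\lceil\log_2(40(q+1))\rceil,\quad K=(\kappa/2)^{1/(J+1)},\quad h=\ln K,$$
$$d=8\left\lfloor\frac p{16(J+1)}\right\rfloor,\quad\sigma=\frac\nu{12\sqrt p}.$$
The hypotheses of Theorem 2 ensure that
$$d\ge2^J,\qquad p\le3Jd,\qquad J,h\le1/\nu,\qquad h\ge C_1B,\tag{7}$$
where the absolute constant $C_1$ can be made as large as we need.

**Losses.** Split the coordinates into blocks $0,1,\dots,J+1$. Block $0$ has size $Jd$, blocks $1,\dots,J$ have size $d$, and the last block has size $p-2Jd\ge2d$.

Let $Z$ be a $p\times p$ matrix whose rows in the last block are zero, and whose other entries are independent $N(0,\sigma^2)$. Put $G=I+Z$, and let $G_j$ be its $j$-th block of rows. Let $\Lambda$ be diagonal, equal to $\lambda_j=K^{-j}$ on block $j$. Define
$$H=G^\top\Lambda G,\qquad F_i(w)=\tfrac12w^\top Hw+\langle b_i,w\rangle.$$
Here $b_1,\dots,b_{2d}$ are distinct coordinate vectors in the last block, $b_{2d+i}=-b_i$ for $i\le2d$, and all other $b_i$ vanish. Thus $w^*=0$.

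If $\|Z\|\le\nu/4$, the spectrum of $H$ lies in a fixed interval whose endpoints have ratio at most $2K^{J+1}=\kappa$. Rescaling the losses and the variable then matches any prescribed $\mu$, $L$ and $c_2>0$. If $\|Z\|>\nu/4$, we define the cache arbitrarily.

When sample $i\le2d$ is deleted, (1) says that $x=(n-1)\hat w$ satisfies
$$\|Hx-b_i\|\le1/2.\tag{8}$$

**Requests.** Take a complete binary tree, with leaves at height $0$ and root at height $J$. Write $|u|$ for the height of a node $u$.

At each leaf, we run the retraining algorithm $\lfloor d/(q+1)\rfloor$ times. Every trial starts from the same dataset and cache, uses fresh coins, and deletes an independent uniform sample $i\le2d$. We append $x=(n-1)\hat w$ to the trial as one more query to $F$. Each leaf thus makes at most $d$ queries. A trial *solves* $i$ if (8) holds.

**Oracle.** Each node $u$ has an independent matrix $\Xi_u$ of independent $N(0,\sigma^2)$ entries. It has $p$ rows, and one column for each coordinate of block $|u|$.

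A batch gradient at $v$ has the form $Hv+\bar b$, with $\bar b$ in the last block. Since $G^\top\bar b=\bar b$, it equals $G^\top\rho$, where $\rho=\Lambda Gv+\bar b$. At a leaf whose path to the root is $u_0,\dots,u_J$, the oracle answers
$$y=\rho+\sum_{j=0}^J\Xi_{u_j}\lambda_jG_jv.\tag{9}$$
Note that $\lambda_jG_jv$ is block $j$ of $\rho$. If $Z$ and $[\Xi_{u_0},\dots,\Xi_{u_J}]$ have norm at most $\nu/4$, then
$$\|y-G^\top\rho\|\le\tfrac\nu2\|\rho\|\le\nu\|G^\top\rho\|.$$
So the oracle at this leaf has precision $\nu$. By (G1), each of these norm bounds fails with probability at most $e^{-p/2}$.

#### A.3.2 Main recursions

We now measure how much a list of queries can reveal about $G_j$. Let $a$ be a node of height $j\ge1$, and let $v_1,\dots,v_t$ be query points from leaves below $a$. For $\alpha\in\mathbb R^t$ and a node $u$, let $x_u(\alpha)$ be the sum of $\alpha_sv_s$ over the queries in the subtree of $u$. Define
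$$\|\alpha\|_a^2=\sum_{u\text{ strictly below }a}\|\lambda_{|u|}G_{|u|}x_u(\alpha)\|^2,\qquad\mathcal E_a=\{\lambda_jx_a(\alpha):\|\alpha\|_a\le1\}.$$
The seminorm measures the noise that the lower nodes contribute to a linear combination of answers.

If $\mathcal E_a$ is bounded, it is the image of the unit ball under $\Sigma_a^{1/2}$ for a unique $\Sigma_a\succeq0$, and we set
$$\Psi_a=\ln\det(I+K\Sigma_a).$$
Otherwise we set $\Psi_a=\infty$. Extending the list cannot decrease $\Psi_a$.

The *run* of a leaf is the list of all its queries. The run of an inner node $a$ is obtained by concatenating the runs of its two children and keeping the longest prefix with
$$\Psi_a\le dh/4.\tag{10}$$
From now on, $\Sigma_a$ refers to this run. We will use two consequences of the definition.

- By (10), at most $d/2$ eigenvalues of $\Sigma_a$ exceed $K^{-1/2}$.
- Whether a query is kept does not depend on its answer. Fix the cache, requests, coins and $G_0,\dots,G_{j-1}$. By induction on the height, the previous answers in the run of $a$ determine its next query, or that it has ended.

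For an inner node $a$ of height $j$, define
$$\phi_a=\ln\det(I+2\Sigma_a)-\ln\det(I+G_j\Sigma_aG_j^\top).$$
This quantity is large when $G_j$ nearly annihilates the long axes of $\mathcal E_a$. For a leaf, let the columns of $U$ be an orthonormal basis of the span of its queries, and put
$$\phi_a=-\ln\det\left(\tfrac12U^\top G_0^\top G_0U\right).$$
When $\|Z\|\le\nu/4$, we have $\|G_j\|^2\le3/2$, so every $\phi_a$ is nonnegative.

**Lemma 3 (Combining runs).** Let $a$ have first child $a'$ and second child $a''$.

- (i) If $|a|\ge2$, the run of $a$ contains the whole run of $a'$.
- (ii) If $\|Z\|\le\nu/4$ and $\phi_{a'},\phi_{a''}\le dh/8$, it contains both runs in full.

In the next two lemmas, the algorithm is given a fixed string as its cache, independent of $Z$.

**Lemma 4 (Leaves).** For every fixed cache and every leaf $a$,
$$\Pr(\phi_a>dh/8)\le e^{-Jd^2h/128}.$$

**Lemma 5 (Joint anti-concentration).** Let $a_j$ be the leftmost node of height $j$. For every fixed cache,
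$$\mathbb E\left[\mathbf 1_{\|Z\|\le\nu/4}\exp\Big(\frac d{16}\sum_{j=1}^J\phi_{a_j}\Big)\right]\le e^{C_2Jd^2B},$$
where $C_2$ is an absolute constant that does not depend on $C_1$.

Because Lemma 5 treats all heights together, we will pay for the cache only once.

#### A.3.3 Proof of Lemma 3

Let the children have height $j$. For the concatenation of their runs,
$$\|\alpha\|_a^2=\sum_{u\in\{a',a''\}}\left(\|\alpha\|_u^2+\|G_j\lambda_jx_u(\alpha)\|^2\right),$$
where $\|\alpha\|_u=0$ for a leaf. Also $\lambda_{j+1}x_a=K^{-1}(\lambda_jx_{a'}+\lambda_jx_{a''})$. The matrix of the concatenation is therefore $\Sigma_{a'}^{\rm out}+\Sigma_{a''}^{\rm out}$, where for an inner child
$$\Sigma_u^{\rm out}=K^{-2}\Sigma_u^{1/2}(I+A_u)^{-1}\Sigma_u^{1/2},\qquad A_u=\Sigma_u^{1/2}G_j^\top G_j\Sigma_u^{1/2}.$$
Since $\Sigma_u^{\rm out}\preceq\Sigma_u$, the run of $a'$ alone satisfies (10) at $a$. This proves (i), for any value of $G$.

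If $\|G_j\|^2\le3/2$, then
$$\ln\det(I+K\Sigma_u^{\rm out})=\ln\det(I+A_u+K^{-1}\Sigma_u)-\ln\det(I+A_u)\le\phi_u.$$
For a leaf with $\phi_u<\infty$, we have $\Sigma_u^{\rm out}=K^{-2}UA_u^{-1}U^\top$ with $A_u=U^\top G_0^\top G_0U$. The same bound holds because $A_u+K^{-1}I\preceq2I$.

By (D), the concatenation has $\Psi_a\le\phi_{a'}+\phi_{a''}$. This proves (ii). ∎

#### A.3.4 Proof of Lemma 4

Condition on everything except $G_0$, and orthonormalize the queries of the leaf to obtain $u_1,u_2,\dots$. The answers depend on $G_0$ only through the vectors $G_0u_t$. By (G3), each of these is Gaussian with covariance $\sigma^2I_{Jd}$ given the past.

Let $r_t$ be the distance from $G_0u_t$ to the span of its predecessors. Then $e^{\phi_a}=\prod_t(2/r_t^2)$. Given the past, $r_t^2/\sigma^2$ is a noncentral chi-square variable with at least $Jd/2$ degrees of freedom. It therefore stochastically dominates $\chi^2_{Jd/2}$.

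Take $\theta=Jd/8$, and recall that $\mathbb E(\chi_m^2)^{-\theta}=\prod_{i=1}^\theta(m-2i)^{-1}$. By (7),
$$\mathbb E\left[(2/r_t^2)^\theta\mid\text{past}\right]\le\left(\frac8{\sigma^2Jd}\right)^\theta\le\left(\frac{3456}{\nu^2}\right)^\theta\le e^{\theta h/16}.$$
There are at most $d$ factors, so $\mathbb Ee^{\theta\phi_a}\le e^{\theta dh/16}$. Markov's inequality finishes the proof. ∎

#### A.3.5 Proof of Lemma 5

The idea is that if some combinations of rows of $G_j$ nearly vanish on $\mathcal E_{a_j}$, then removing them from the oracle barely changes the law of the run. Once they are removed, the run is independent of them, so they are unlikely to vanish on $\mathcal E_{a_j}$.

Write $\Sigma_j=\Sigma_{a_j}$, $k=d/8$ and $\beta=Jh$. For orthogonal projectors $\Theta_1,\dots,\Theta_J$ of rank $k$ on $\mathbb R^d$, define
$$X_j=\det(I+\Sigma_j)^{k/2}\exp\left(-\frac{2\beta}{\sigma^2}\operatorname{tr}(\Theta_jG_j\Sigma_jG_j^\top)\right),\qquad Y_j=X_1\cdots X_j,$$
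with $Y_0=1$.

Let $\mathbb E_j$ integrate over $G_1,\dots,G_j$ and the matrices $\Xi_u$ in the subtree of $a_j$, including $\Xi_{a_j}$. We claim that
$$\mathbb E_jY_j\le e^{jd^2}\tag{11}$$
for all projectors and for **all** values of the remaining variables, including the other row blocks of $G$. Steps 1–3 prove (11) by induction on $j$, and Step 4 deduces the lemma.

**Step 1: choosing the rows to remove.** Condition on $\Xi=\Xi_{a_j}$. In the subtree of $a_j$, the matrix $G_j$ enters (9) only through the term $NG_j\lambda_jv$. Here $N=\iota+\Xi$, and $\iota$ is the inclusion of block $j$ into $\mathbb R^p$.

Restrict $\Xi$ to the range of $\Theta_j$. Let $\Theta$ project onto the span of the right singular vectors of this restriction whose singular values are at most $1$. Then
$$\Theta\preceq\Theta_j,\qquad k':=\operatorname{rank}\Theta\ge k-\|\Xi\|_F^2,\qquad\|N\Theta\|\le2.$$
Put
$$Q=\sigma^{-2}\operatorname{tr}(\Theta G_j\Sigma_jG_j^\top),\qquad W=Y_{j-1}\det(I+\Sigma_j)^{k'/2}e^{-2Q}.$$
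By (10),
$$Y_j\le e^{\|\Xi\|_F^2dh/8}\,We^{-2(\beta-1)Q},\qquad 0\le W\le e^{\beta d^2/64}.\tag{12}$$
By Lemma 3(i), the runs of $a_1,\dots,a_{j-1}$ are prefixes of the run of $a_j$. So for fixed $G$, both $W$ and $Q$ are functions of the answers in the run of $a_j$.

**Step 2: change of measure.** Consider a second experiment, in which $G_j$ is replaced by $(I-\Theta)G_j$ in the answers. We write $\mathbb E$ and $\mathbb E'$ for the expectations in the two experiments, given $\Xi$. In both, $Q$ and $W$ are defined with the original $G_j$.

Fix $G$ for the moment. Place the matrices $\Xi_u$, for $u$ strictly below $a_j$, side by side in a single Gaussian matrix $\mathsf X$. In the first experiment, the $t$-th answer of the run is
$$y_t=\mathsf Xm_t+\Delta\lambda_jv_t+f_t,\qquad\Delta=N\Theta G_j.$$
In the second experiment, $\Delta$ is replaced by zero. The vectors $m_t$ and $f_t$ are the same functions of the query in both. Specifically, $m_t$ has block $\lambda_{|u|}G_{|u|}v_t$ for each $u$ on the path of the query, and is zero elsewhere. Thus $\|\sum_s\alpha_sm_s\|=\|\alpha\|_{a_j}$.

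Apply Gram–Schmidt to the vectors $m_t$. There are two cases.

- Suppose $m_t$ is a linear combination of its predecessors. Since $\mathcal E_{a_j}$ is bounded, $v_t$ is the same combination of the earlier query points. Then $y_t$ is the same function of the past in both experiments.
- Otherwise, the past determines coefficients $\alpha^t$ such that $\sum_{s\le t}\alpha_s^tm_s$ is a new orthonormal vector. Set $e_t=\lambda_j\sum_s\alpha_s^tv_s$ and $\zeta_t=\sum_s\alpha_s^t(y_s-f_s)$. By (G3), given the past, $\zeta_t$ is $N(\Delta e_t,\sigma^2I)$ in the first experiment and $N(0,\sigma^2I)$ in the second.

The sums below are over steps of the second kind. The definition of $\mathcal E_{a_j}$ gives $\Sigma_j=\sum_te_te_t^\top$. The likelihood ratio of the answers is $e^{M-V/2}$, where
$$M=\sigma^{-2}\sum_t\langle\Delta e_t,\zeta_t\rangle,\qquad V=\sigma^{-2}\operatorname{tr}(\Delta\Sigma_j\Delta^\top)\le4Q.$$
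The run has bounded length, so successive conditioning gives $\mathbb E'e^{\beta M-\beta^2V/2}=1$.

We now integrate over $G_1,\dots,G_j$ as well. Hölder's inequality and (12) yield
$$\begin{aligned}
\mathbb E\left[We^{-2(\beta-1)Q}\right]&\le\mathbb E'\left[We^{M-\beta V/2}\right]\\
&\le\left(\mathbb E'W^{\beta/(\beta-1)}\right)^{1-1/\beta}\le e^{d^2/64}(\mathbb E'W)^{1-1/\beta}.
\end{aligned}\tag{13}$$

**Step 3: integrating out the removed rows.** The matrices $\Theta G_j$ and $(I-\Theta)G_j$ are independent. So in the second experiment, $\Theta G_j$ is independent of $(\Sigma_j,Y_{j-1})$. In an orthonormal basis of the range of $\Theta$, it consists of $k'$ independent Gaussian rows with covariance $\sigma^2I$. By (G2),
$$\mathbb E'\left[e^{-2Q}\mid\Sigma_j,Y_{j-1}\right]\le\det(I+\Sigma_j)^{-k'/2}.$$
Therefore $\mathbb E'W\le\mathbb E'Y_{j-1}\le e^{(j-1)d^2}$. The last inequality is the induction hypothesis, applied with the value $(I-\Theta)G_j$ for row block $j$.

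It remains to integrate over $\Xi$. Since $\nu^2h\le1$,
$$\mathbb E\,e^{\|\Xi\|_F^2dh/8}=(1-\sigma^2dh/4)^{-pd/2}\le e^{\nu^2hd^2/576}\le e^{d^2/576}.$$
Together with (12) and (13), this proves (11).

**Step 4: averaging over projectors.** Let $A\succeq0$ be a $d\times d$ matrix with at most $d/2$ eigenvalues above $1$. Let $\Theta$ now be a uniformly random projector of rank $k$. We first show that
$$\mathbb E\exp\left(-\tfrac d{128}\operatorname{tr}(\Theta A)\right)\ge\tfrac12\det(I+A)^{-k/2}.\tag{14}$$

Realize $\Theta$ as the projector onto the column span of a $d\times k$ standard Gaussian matrix $\Omega$. On the event $\mathcal G=\{s_{\min}(\Omega)^2\ge d/64\}$, we have $\Omega\Omega^\top\succeq\frac d{64}\Theta$. The left side of (14) is thus at least
$$\mathbb E\left[\mathbf 1_{\mathcal G}\,e^{-\operatorname{tr}(\Omega^\top A\Omega)/2}\right]=\det(I+A)^{-k/2}\,\widetilde\Pr(\mathcal G).$$
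Under $\widetilde\Pr$, the columns of $\Omega$ are independent $N(0,(I+A)^{-1})$. In the eigenbasis of $A$, at least $d/2$ rows then have variance at least $1/2$. Applying (G1) to these rows, after normalizing them, with $x=\sqrt{d/32}$ gives $\widetilde\Pr(\mathcal G)\ge1-e^{-d/64}\ge1/2$. This proves (14).

Let $D=256\beta/(d\sigma^2)$. By (7), $1\le D\le C\nu^{-5}\le K^{1/2}/2$. Suppose that $\|Z\|\le\nu/4$. At most $d/2$ eigenvalues of $\Sigma_j$ exceed $K^{-1/2}$, so (14) applies to $A=DG_j\Sigma_jG_j^\top$. We also have
$$\det(I+A)\le D^d\det(I+G_j\Sigma_jG_j^\top).$$
The function $s\mapsto\ln\det(I+e^s\Sigma_j)$ is convex and nonnegative, so
$$\ln\det(I+2\Sigma_j)-\ln\det(I+\Sigma_j)\le\frac{\ln2}h\Psi_{a_j}\le d.$$
Combining these bounds,
$$\mathbb E_{\Theta_j}X_j\ge\tfrac12\exp\left(\tfrac d{16}(\phi_{a_j}-d-d\ln D)\right).$$

The original experiment does not depend on the projectors. Choose them independently, multiply these inequalities over $j$, and apply (11) with $j=J$. Since $\ln D=O(B)$, Lemma 5 follows. ∎

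#### A.3.6 Proof of Theorem 2

Suppose that $S\le Jd^2h/4096$. Run the experiment with the true cache, which depends on $Z$. Any nonnegative statistic of this experiment is at most the sum of its values over the $2^S$ experiments with a fixed cache.

**A good event.** Let $\mathcal A$ be the event that the following three conditions hold.

1. The matrix $Z$, and the concatenated noise matrices along every leaf-to-root path, have norm at most $\nu/4$.
2. Every leaf has $\phi_a\le dh/8$.
3. Every set of leaves containing at least $20d$ trials solves at least $d$ distinct indices.

The first condition fails with probability at most $(2^J+1)e^{-p/2}$. By Lemma 4, the second fails with probability at most $2^{S+J}e^{-Jd^2h/128}$.

For the third, condition on $Z$ and on noise matrices satisfying the first condition. The trials are then independent. For any fixed set of at most $d$ indices, each trial solves an index outside it with probability at least $\frac12\cdot\frac23$. A union bound over sets of leaves and sets of indices bounds the failure probability by
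$$2^{2^J}2^{2d}(2/3)^{20d}\le e^{-d}.$$
Hence $\Pr(\mathcal A)\ge1/2$.

From here on, all probabilities and expectations are conditional on $\mathcal A$. Both $\mathcal A$ and the law of the data attached to the nodes are invariant under automorphisms of the tree. The conditional law is therefore invariant as well.

**Most nodes keep both children.** Lemma 5 and Jensen's inequality give
$$\sum_{j=1}^J\mathbb E\,\phi_{a_j}\le\frac{16(S+1)}d+16C_2JdB\le\frac{Jdh}{64},$$
where the last step holds when $C_1$ is large. By Markov's inequality,
$$\sum_{j=1}^J\Pr(\phi_{a_j}>dh/8)\le J/8.$$

Call an inner node *light* if both of its children have $\phi\le dh/8$. All nodes of height $1$ are light on $\mathcal A$. By invariance, $\phi$ has the same law at all nodes of a given height. Thus
$$\sum_{j=1}^J\Pr(a_j\text{ is light})\ge3J/4.\tag{15}$$

**The root keeps many leaves.** Let $T_a$ count the leaves whose queries all belong to the run of $a$. By Lemma 3, $T_a\ge T_{a'}\ge1$. If $a$ is light, then $T_a=T_{a'}+T_{a''}\ge2\sqrt{T_{a'}T_{a''}}$. Hence
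$$\log_2T_a\ge\log_2T_{a'}+\mathbf 1_{a\text{ light}}\left(1+\tfrac12\log_2\frac{T_{a''}}{T_{a'}}\right).$$
Swapping the two subtrees preserves lightness and exchanges $T_{a'}$ and $T_{a''}$. The term with the ratio therefore has mean zero. Summing along the leftmost path and using (15), we obtain $\mathbb E\log_2T_{a_J}\ge3J/4$.

So some outcome in $\mathcal A$ has $T_{a_J}\ge2^{J/2}\ge40(q+1)$. Each leaf has at least $d/(2(q+1))$ trials, so the run of the root contains at least $20d$ complete trials. These solve at least $d$ distinct indices.

**Contradiction.** Let $x$ be the last query of one of these trials, and suppose it solves $i$. Since $Hx-b_i=G^\top(\Lambda Gx-b_i)$, inequality (8) gives
$$\|\Lambda Gx-b_i\|\le0.55.$$
This has two consequences.

- We have $\sum_{j<J}\|\lambda_jG_jx\|^2\le1$. The coefficient vector that selects this single query then shows that $\lambda_Jx\in\mathcal E_{a_J}$.
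- The last block of $\lambda_{J+1}x$ is within $0.55$ of $b_i$.

By (10), the set $\mathcal E_{a_J}$ lies within $K^{-1/4}\le0.05$ of a subspace of dimension at most $d/2$. So does $\lambda_{J+1}x=K^{-1}\lambda_Jx$. Projecting onto the last block, we find $d$ orthonormal vectors $b_i$, all within $0.6$ of one subspace of dimension at most $d/2$.

Their squared distances to this subspace sum to at most $0.36d$. By orthonormality, they sum to at least $d/2$. This is a contradiction.

Therefore $S>Jd^2h/4096$. Since $d\ge p/(3J)$, $h\ge\ell/(2J)$ and $J=O(\ln q)$, we conclude that
$$S\ge c\,\frac{p^2\ln\kappa}{\ln^2q}.\qquad∎$$
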